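# A quasi-polynomial approximation scheme for minimum Horn deletion on planar formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum Horn deletion problem (MINHD), we are given a Horn formula with weighted clauses and seek a truth assignment that minimizes the weight of the unsatisfied clauses. For general formulas of size $n$, the problem is known to be hard to approximate within $2^{\log^{1-\delta} n}$ unless NP has quasi-polynomial algorithms. We show that when the incidence graph of the formula is planar, a $(1+\varepsilon)$-approximation can be found deterministically in time $2^{((\log n)/\varepsilon)^{O(1)}}$. Clause lengths, weights and numbers of occurrences are unrestricted. The same holds for finding a minimum-weight satisfying assignment of a planar monotone circuit of any depth. As a consequence, we classify clause deletion on planar formulas for every set of permitted clause shapes: either it has a quasi-polynomial approximation scheme, or it is NP-hard to decide whether the optimum is zero.

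*Keywords:* Approximation algorithms; Horn formulas; Planar graphs; Computational complexity

## 1. Introduction

Marathe and Ravi [15] showed that minimizing the number of satisfied clauses of a CNF formula (MINSAT) is exactly as hard to approximate as vertex cover. They examined two restrictions. Horn formulas turned out to be no easier than general ones. For planar formulas, they gave an approximation scheme when each variable occurs at most three times, and asked about the general planar case. That question yields to standard tools. The reduction of Nemhauser and Trotter [19] leaves an instance whose optimum is at least half the number of clauses. An additive error is then harmless, and the planar scheme of Khanna and Motwani [12] applies.

The broader issue is whether planarity helps when the optimum can be a tiny fraction of the total weight. The basic problem of this kind is *clause deletion*, in which the weight of the unsatisfied clauses is minimized. A finite performance guarantee requires deciding satisfiability, so the cases of interest are 2CNF and Horn formulas. The former includes MINSAT and has an $O(\sqrt{\log n})$-approximation [2]. The latter, MINHD, is complete for one of the hardest classes in the classification of Khanna, Sudan, Trevisan and Williamson [13]. It cannot be approximated within $2^{\log^{1-\delta}n}$, for any $\delta>0$, unless NP has quasi-polynomial algorithms. The same is true of finding a minimum satisfying assignment of a monotone circuit [3].

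We know of no earlier polylogarithmic guarantee for planar MINHD, even in quasi-polynomial time. Baker's method [4] and the algorithm for almost satisfiable Horn formulas [23] bound the error in terms of the total weight. The schemes of Mezei, Wrochna and Živný [17] require that two solutions can be blended across a bounded number of layers, and a long chain of implications prevents this. The planar classifications in [8,11] concern exact solvability. On the other hand, monotone gates cannot simulate a crossing [16], so the usual route to planar hardness is closed.

In this paper, we give a deterministic quasi-polynomial approximation scheme for planar MINHD (Theorem 3.7). Hence the problem is not APX-hard unless NP has quasi-polynomial algorithms. The scheme also applies to planar monotone circuits. A short reduction extends it to planar 2CNF formulas. It follows that every set of clause shapes that is tractable in Schaefer's sense [22] admits such a scheme on planar formulas, while every other set has an NP-hard planar satisfiability problem (Theorem 3.10). We do not obtain a polynomial running time.

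The difficulty is that an optimal assignment may follow exponentially many patterns along a separator, and making a variable true may force an arbitrarily expensive repair. Our separators therefore run along approximate solutions of auxiliary problems. These solutions are too expensive to buy, but suitable pieces of them are cheap to add to the optimum. Some of the auxiliary problems are as large as the original one. We break this circularity by raising the weights from zero, one unit at a time.

Several ingredients have precedents. Recursion on a cheap guessable separator comes from Adamaszek and Wiese [1]. It was applied to covering in [18], and to planar graphs through sampling in [20]. Friggstad and Mousavi [7] buy path separators for the planar directed Steiner tree problem. We also use the net argument of [10] and an analysis of random ranks like that of [5]. The raising of weights is in the spirit of iterative compression [21].

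Section 2 restates MINHD as a problem on AND/OR networks. Section 3 contains the scheme and its consequences.

## 2. Definitions and preliminaries

As in [15], a clause is *Horn* if it has at most one complemented literal. Complementing all variables converts this to the other common convention. The *incidence graph* of a formula joins each clause to its variables, and the formula is *planar* if this graph is planar [14]. All weights are nonnegative integers unless stated otherwise.

**Minimum Horn deletion (MINHD).**

*Instance:* A Horn formula with a weight on each clause.

*Required:* A truth assignment minimizing the total weight of the unsatisfied clauses.

Planar MINHD is NP-hard, since it contains planar vertex cover [9]: use a clause $(u\vee v)$ for each edge and a clause $(\overline u)$ for each node. By a *QPTAS* we mean a deterministic algorithm that, given an instance of size $n$ and $\varepsilon\in(0,1]$, returns a solution within a factor $1+\varepsilon$ of the optimum in time $2^{((\log n)/\varepsilon)^{O(1)}}$.

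A *network* is a directed graph $G(V,E)$ with vertex weights $w$, in which each vertex is labeled AND or OR. The out-neighbors of a vertex are its *children*. A set *supports* an AND vertex if it contains all its children, and an OR vertex if it contains at least one child. For $X\subseteq V$, a set $S$ is *$X$-closed* if $S\cap X=\emptyset$ and $S\cup X$ supports every vertex of $S$. Thus the vertices of $X$ are available free of charge.

The terms path, connected, component and planar always refer to the underlying undirected graph. A vertex set is identified with the subgraph that it induces.

**Minimum support (MINSUP).**

*Instance:* A network and a set $D$ of OR vertices, called *demands*.

*Required:* A minimum-weight $D$-closed set $S$ such that $S\cup D$ supports every demand.

**Lemma 2.1.** *Planar MINHD reduces to planar MINSUP with no loss in the performance guarantee.*

**Proof.** Discard tautological clauses. Make each variable an AND vertex whose children are the clauses in which it is complemented. Make each clause an OR vertex whose children are its uncomplemented variables and a new *sink*. The sink is a childless AND vertex carrying the weight of the clause. All other weights are zero. Let $D$ consist of the clauses with no complemented literal. The network is the incidence graph with pendant vertices added, so it is planar.

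Given an assignment, the true variables, their children and the sinks of the unsatisfied clauses form a solution of the same weight. Given a solution $S$, make the variables in $S$ true and the others false. Every unsatisfied clause then lies in $S\cup D$ and can be supported only by its sink. So the assignment costs at most $w(S)$. □

The next observation holds because support is monotone and depends only on neighbors.

**Observation 2.2.**

(1) *A union of $X$-closed sets is $X$-closed. If $B$ is $X$-closed and $M$ is $(X\cup B)$-closed, then $B\cup M$ is $X$-closed.*

(2) *If $S$ is $X$-closed and $Y\subseteq V$, then each component of $S\setminus Y$ is $(X\cup Y)$-closed.*

(3) *If $C\subseteq U$ are both $X$-closed, then so is the union of $C$ with any collection of components of $U\setminus C$.*

In particular, every subset of $V\setminus X$ has a largest $X$-closed subset. It is found by repeatedly deleting unsupported vertices.

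**Fact 2.3.**

(1) [6] *If every vertex of a planar graph is within distance $\rho\ge1$ of a set of $r$ vertices, then the graph has treewidth $O(\rho\sqrt r)$.*

(2) *In a graph of treewidth $t$ with nonnegative vertex weights, and for $0<\beta<1$, one can delete at most $(t+1)/\beta$ vertices so that each component has at most a $\beta$ fraction of the total weight.*

Part (2) is standard. Repeatedly delete a lowest bag whose subtree still carries more than a $\beta$ fraction of the original weight, and discard that subtree.

## 3. Approximability of planar clause deletion

In Sections 3.1–3.4, $N\ge2$ is an upper bound on the number of vertices and $\lambda=\log_2N$. All constants hidden by $O(\cdot)$ are absolute.

### 3.1. Separators made of prescribed sets

We will have to build separators from connected sets that may cross one another arbitrarily.

**Lemma 3.1.** *Let $H$ be a planar graph with nonnegative vertex weights $\nu$ and with $r$ distinguished vertices, called sites. Let $Q$ be a vertex set. For each $u\in Q$, let $A_u$ be a connected set containing $u$ and a site. For $0<\beta<1$, there are $O(\lambda\sqrt r/\beta)$ of the sets $A_u$ whose union $Z$ leaves each component of $Q\setminus Z$ with weight at most $\beta\nu(Q)$.*

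**Proof.** In each $A_u$, choose a path from $u$ to a site that contains no other site. Give these paths independent uniform ranks in $[0,1]$. For a vertex that is on some path and is not a site, let its *owner* be the path of least rank through it. A *segment* is a maximal subpath of a path all of whose vertices are owned by that path. The segments, together with the sites on the paths, partition the union $P$ of the paths.

Start at a vertex of $P$ and repeatedly move to the next vertex along the owner of the current vertex. The rank of the owner never increases. While it stays the same, the walk advances within one segment. So the walk reaches a site, and it changes segments only when the rank drops.

Reveal the rank of a path when the walk first reaches one of its vertices, breaking ties in a fixed order. Reveal the remaining ranks at the end. The revealed values are independent and uniform. The current owner always has the least rank revealed so far. Hence the number of segments visited is at most the number $R$ of record minima in a sequence of at most $N$ such values. The $i$th value is a record with probability $1/i$, and these events are independent. Therefore
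$$\mathbb E[2^R]\le\prod_{i=1}^N(1+1/i)=N+1 .$$
By Markov's inequality and a union bound over the starting vertices, there are ranks for which every walk visits fewer than $2\log_2(N+1)$ segments.

Fix such ranks and contract each segment in $H[P]$. Every vertex of the resulting planar graph is within distance $O(\lambda)$ of a site. Apply Fact 2.3, counting only the weight of $Q$. It gives $O(\lambda\sqrt r/\beta)$ segments and sites whose deletion has the required effect. Each of them lies in some $A_u$. □

The next lemma finds a separator that is also cheap.

**Lemma 3.2.** *Let $H$ be a planar graph with nonnegative vertex weights $\nu$, and suppose that the following are given.*

- *For each vertex $u$, a path from $u$ to a fixed vertex $o$, called the route of $u$.*
- *A finite indexed family $\mathcal C$ of vertex sets, with nonnegative costs summing to $W$.*
- *For each $Q\in\mathcal C$, a vertex $t_Q$, and for each $u\in Q$, a connected set $E(u,Q)$ containing $u$ and $t_Q$, called an exit of $Q$.*

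*For $0<\beta<1$, there is an integer $k(\beta)=O((\lambda/\beta)^3)$, depending only on $N$ and $\beta$, with the following property. There are a subfamily $\mathcal T\subseteq\mathcal C$, at most $k(\beta)$ prefixes of routes, and at most $k(\beta)$ exits of members of $\mathcal T$, such that:*

(1) *the prefixes meet no member of $\mathcal T$, and the members of $\mathcal C$ that they meet have total cost at most $\beta W$;*

(2) *deleting the prefixes and the exits leaves components of weight at most $\beta\nu(H)$.*

**Proof.** Let $\delta\in(0,1)$ be chosen below. Call a path *expensive* if the members that it meets cost more than $\delta W$ in total. Take the shortest expensive prefix of each expensive route. Draw $\lceil\lambda/\delta\rceil$ members independently, with probabilities proportional to their costs. (If $W=0$, draw none.) Each of these prefixes avoids all drawn members with probability at most $e^{-\lambda}<1/N$. So some outcome $\mathcal T$ meets all of them.

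Let $R_u$ be the longest prefix, possibly empty, of the route of $u$ that meets no member of $\mathcal T$. It is not expensive. If it is the whole route, put $A_u=R_u$. Otherwise the next vertex $z$ of the route lies in some $Q\in\mathcal T$, and we put $A_u=R_u\cup E(z,Q)$.

Apply Lemma 3.1 to all vertices of $H$, with sites $o$ and $t_Q$ for $Q\in\mathcal T$. It yields (2) using at most $c\lambda^{3/2}\delta^{-1/2}/\beta$ sets, where $c\ge1$ is a constant. Choose $\delta=\beta^4/(c^2\lambda^3)$. The number of sets is then at most $c^2\lambda^3/\beta^3=\beta/\delta$, which gives (1). □

### 3.2. Subproblems and links

Fix a connected planar network $G(V,E)$ and $\varepsilon\in(0,1]$. The weights will vary, but they always satisfy $w(V)\le N$.

**Definition 3.3.** A *subproblem* is a tuple $\tau=(X,D,K,\Pi)$. Here $D$ and $K$ are subsets of $X$, the set $D$ consists of OR vertices, and $\Pi$ is a set of pairs of vertices. A *solution* is an $X$-closed set $S$ such that

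- $S\cup X$ supports every vertex of $D$, and
- the two vertices of each pair in $\Pi$ lie in one component of $K\cup S$.

The *width* of $\tau$ is the number of components of the set consisting of $K$ and the vertices occurring in $\Pi$. An *$X$-link* for $(p,q)$ is a connected $X$-closed set containing $p$ and $q$. We allow $p=q$.

An instance of MINSUP is the subproblem $(D,D,\emptyset,\emptyset)$. The *link subproblem* $(X,\emptyset,\emptyset,\{(p,q)\})$ has width at most 2. Every $X$-link for $(p,q)$ solves it. Conversely, in any solution, the component containing $p$ is such a link.

Put
$$\eta=\frac{\varepsilon}{48\lambda},\qquad \alpha(0)=1,\qquad \alpha(b)=(1+6\eta)\,\alpha(\lfloor 3b/4\rfloor)\quad(b\ge1).$$
The function $\alpha$ is nondecreasing. For $b\le N$, the recursion has depth at most $4\lambda$, so $\alpha(b)\le e^{\varepsilon/2}\le1+\varepsilon\le2$.

We will construct a deterministic procedure Solve$(\tau,w,b)$, for integer budgets $0\le b\le N$. It returns either failure or a solution of $\tau$, and it has the following property.

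$(*)$ *If $\tau$ has a solution of weight at most $b$, then* Solve *returns one of weight at most $\alpha(b)b$.*

The construction is by induction on $b$. In Sections 3.3 and 3.4, we fix $b\ge1$ and assume $(*)$ for all budgets at most $3b/4$, all weights and all subproblems. For such a budget $b'$, let $M(X',p,q,b')$ be the $X'$-link obtained by calling Solve on the link subproblem. If some $X'$-link for $(p,q)$ has weight at most $b'$, then $M(X',p,q,b')$ exists and has weight at most $2b'$.

We also need links at the full budget $b$. A *table* for $(X,w,b)$ stores, for some pairs $(p,q)$, an $X$-link of weight at most $3b$. It must have an entry for every pair that has an $X$-link of weight at most $b$. We assume for now that a table is given, and construct it in Section 3.5.

### 3.3. Breaking up a heavy component

The following lemma is the main step. It produces a short list of sets, one of which can be cheaply added to an unknown closed set and cuts it into light pieces.

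**Lemma 3.4.** *Let $0<\theta<1$, and let a table for $(X,w,b)$ be given. Using $2^{(\lambda/\theta)^{O(1)}}$ steps and calls to* Solve *on link subproblems with budgets at most $b/2$, one can compute a list with the following properties.*

(1) *Each listed set is a union of $(\lambda/\theta)^{O(1)}$ paths in $V\setminus X$.*

(2) *For every connected $X$-closed set $C$ with $0<w(C)\le b$, there are a listed set $Y$ and an $X$-closed set $C'\supseteq C\cup Y$ such that $w(C'\setminus C)\le\theta^2b$ and every component of $C'\setminus Y$ has weight at most $\theta b$.*

**Proof.** Fix $C$ and a vertex $o\in C$. We first embed $C$ in a closed set $U$ in which every vertex has an easily described route to $o$. The algorithm never computes $U$.

*Construction of $U$.* We build a tree whose nodes are pairs $(Q,B)$, where $Q\subseteq C$ is connected and $(X\cup B)$-closed. The root is $(C,\emptyset)$. At the root, let $p=o$, and for $q\in C$ let $M_q$ be the table entry for $(p,q)$. At any other node, let $p\in Q$ be adjacent to $B$, and for $q\in Q$ let
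$$M_q=M(X\cup B,p,q,w(Q)).$$
These links exist because $Q$ itself is a link. They weigh at most $3b$ at the root and at most $2w(Q)$ elsewhere.

If $w(Q)=0$, we *select* all the links $M_q$, and the node is a leaf. Otherwise we apply Lemma 3.1 with the single site $p$. We select $O(\lambda)$ links, including $M_p$, whose deletion leaves components of $Q$ of weight at most $w(Q)/2$.

Let $B^+$ be the union of $B$ and the selected links. The children of the node are the pairs $(Q',B^+)$, where $Q'$ is a component of $Q\setminus B^+$. By induction and Observation 2.2, $B^+$ is connected, is $X$-closed and contains $o$, and each $Q'$ is $(X\cup B^+)$-closed. Each $Q'$ is adjacent to $B^+$, because $Q$ is connected and $p\in B^+$. All budgets below the root are at most $b/2$. So the construction is well defined.

Let $U$ be the union of all selected links. It is $X$-closed and contains $C$. The tree has $O(\lambda)$ levels, and the sets $Q$ on one level are disjoint. Hence the links selected on one level weigh $O(\lambda b)$ in total. Thus, for a constant $c\ge1$,
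$$w(U)\le c\lambda^2b .$$

*Routes.* Each $u\in U$ lies in a link $M$ selected at some node $(Q,B)$. The set $B\cup M$ is connected and contains $o$. Let the route of $u$ be a shortest path from $u$ to $o$ in $B\cup M$, with a fixed rule for breaking ties.

The set $B\cup M$ consists of $M$ and the $O(\lambda^2)$ links selected at the ancestors of the node. Each of these links can be recomputed from the links at earlier levels, two vertices and a budget. So every prefix of a route can be recomputed from a description of $O(\lambda^3)$ bits, without knowing $C$.

*Choice of $Y$.* Put $\beta=\theta^2/(2c\lambda^2)$. The algorithm lists all unions of at most $k(\beta)$ paths that have such descriptions. This proves (1) and the bound on the work.

Apply Lemma 3.2 to $G[U]$ with these routes. Let $\nu$ equal $w$ on $C$ and zero elsewhere. Let $\mathcal C$ consist of the components of $U\setminus C$, with their weights as costs. Each component serves as all of its own exits, with any one of its vertices as $t_Q$.

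Let $Y$ be the union of the resulting prefixes. It is on the list. Let $C'$ be the union of $C$ with the components of $U\setminus C$ that meet $Y$. Then $C'\supseteq Y$, and $C'$ is $X$-closed by Observation 2.2(3). By Lemma 3.2(1),
$$w(C'\setminus C)\le\beta w(U)\le\theta^2b/2 .$$
The members of $\mathcal T$ do not meet $Y$, so they are disjoint from $C'$. Thus $C'\setminus Y$ avoids both the prefixes and the exits. By Lemma 3.2(2), each of its components has weight at most $\beta b+\theta^2b/2\le\theta b$. □

### 3.4. Dividing a subproblem

Lemma 3.4 does not tell us which demands are served by which pieces. We divide the demands by a second separator. Since the pieces are now light, we can afford to buy the links on this separator outright.

**Lemma 3.5.** *There is a procedure* Divide *that takes a subproblem $\tau=(X,D,K,\Pi)$ of width $s$ and a table for $(X,w,b)$, and returns either failure or a solution of $\tau$. It satisfies $(*)$ for budget $b$. It uses $N^{O(s)}2^{(\lambda/\varepsilon)^{O(1)}}$ steps and calls to* Solve. *Each call has budget at most $3b/4$ and width at most $s+(\lambda/\varepsilon)^{O(1)}$.*

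**Proof.** Put $k=k(\eta)$ and $\theta=\eta/k$. Let $F$ be a solution with $w(F)\le b$. We describe a sequence of choices that depends on $F$, and then count the possibilities. We may assume that each vertex occurring in $\Pi$ lies in $K$ or outside $X$, since otherwise there is no solution.

*Light pieces.* Fewer than $1/\theta$ components $C$ of $F$ weigh more than $\theta b$. Apply Lemma 3.4 to each of them, and put $C'=C$ for the other components. The union $F'$ of all the sets $C'$ is $X$-closed, and
$$w(F')\le\sum_Cw(C')\le(1+\theta)b .$$

Take the listed sets just used, together with the vertices of $\Pi$ outside $X$. As long as this set contains an AND vertex with a child that is neither in the set nor in $X$, add that child. Call the result $Y$. Then $Y\subseteq F'$, and $X\cup Y$ supports all AND vertices of $Y$. Put
$$X_1=X\cup Y,\qquad D'=D\cup\{\text{OR vertices of }Y\},\qquad F''=F'\setminus Y .$$

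A *piece* is a component of one of the sets $C'\setminus Y$. Pieces arising from different $C$ may overlap. The pieces cover $F''$, and their weights sum to at most $2b$. Each is connected and $X_1$-closed, and weighs at most $\theta b$.

Every $d\in D'$ has a child in $X_1\cup F''$. If $d$ has no child in $X_1$, fix a child $v_d\in F''$ and *assign* $d$ to one piece containing $v_d$. For a piece $Q$, let $Q^+$ consist of $Q$ and the demands assigned to it.

*The separator.* Apply Lemma 3.2 to $G$ with $\beta=\eta$ and the following data.

- The weights $\nu$ equal $w$ on $F''$ and zero elsewhere.
- The routes are the paths to the root in a fixed spanning tree of $G$.
- The family consists of the sets $Q^+$, with costs $w(Q)$ and arbitrary vertices $t_Q\in Q$.
- The exit from $v\in Q$ is the link $M(X_1,v,t_Q,\lfloor\theta b\rfloor)$, of weight at most $2\theta b$. The exit from a demand $d$ assigned to $Q$ consists of $d$ and the exit from $v_d$.

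Let $Z_0$ be the union of the resulting prefixes. The union of the resulting exits consists of a set $Z_1$ of at most $k$ demands and a union $L$ of at most $k$ links. The set $L$ is $X_1$-closed, and $w(L)\le2k\theta b=2\eta b$. Put $Z=Z_0\cup Z_1\cup L$.

Call a piece $Q$ *shared* if $Q^+$ meets $Z_0\cup Z_1$, and let $J$ be the union of the shared pieces. A demand belongs to at most one set $Q^+$. Therefore
$$w(J)\le2\eta b+k\theta b=3\eta b .$$

Order the components of $G-Z$ by their least vertices. Each has $\nu$-weight at most $\eta w(F'')$. So there is an initial run of components, with union $V_1$, such that both $V_1$ and $V_2=V\setminus(Z\cup V_1)$ have $\nu$-weight at most $(1/2+\eta)w(F'')$.

*Two subproblems.* Put $X_2=X_1\cup L$ and $K'=K\cup Y\cup L$. Define
$$D_1=D'\setminus V_2,\qquad D_2=D'\cap V_2,\qquad F_i=\bigl(J\cup(F''\cap V_i)\bigr)\setminus L\quad(i=1,2).$$

If a piece $Q$ is not shared, then $Q\cap Z\subseteq L$, so each component of $Q\setminus L$ lies in $V_1$ or in $V_2$. This has two consequences. First, each $F_i$ is a union of components of sets $Q\setminus L$, and so is $X_2$-closed. Second, for every piece $Q$, each component of $Q\setminus L$ is contained in $F_1$ or in $F_2$.

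We claim that $F_i\cup X_2$ supports each $d\in D_i$. This is clear if $d$ has a child in $X_2$, or if $d$ is assigned to a shared piece. Otherwise neither $d$ nor $v_d$ lies in $Z$; here we use that $d\in X_1$ and $L\cap X_1=\emptyset$. Since $d$ and $v_d$ are adjacent, both lie in $V_i$. Hence $v_d\in F_i$.

Choose a representative vertex in each component of $K'$. Within each component of $K'\cup F_i$, list the representatives and form the pairs of consecutive ones. Let $\Pi_i$ be the set of all these pairs. Then $F_i$ solves
$$\tau_i=(X_2,D_i,K',\Pi_i).$$
Its weight $b_i=w(F_i)$ satisfies
$$b_i\le(1/2+\eta)(1+\eta)b+3\eta b\le 3b/4 .$$
Also, $F_1\cup F_2\subseteq F''$ and $F_1\cap F_2\subseteq J$. Thus
$$w(Y)+w(L)+b_1+b_2\le w(F')+w(L)+w(J)\le(1+6\eta)b .$$

*Combining the solutions.* Let $S_i$ be the output of Solve$(\tau_i,w,b_i)$, and put
$$S=Y\cup L\cup S_1\cup S_2 .$$
By the induction hypothesis, $w(S)\le\alpha(\lfloor3b/4\rfloor)(1+6\eta)b=\alpha(b)b$.

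The set $S$ is disjoint from $X$. The set $S\cup X$ supports $L$, $S_1$, $S_2$, the AND vertices of $Y$, and $D_1\cup D_2=D'$. Hence $S$ is $X$-closed and supports $D$ together with $X$.

It remains to check the pairs of $\Pi$. Such a pair lies in $K'$ and is joined by a path in $K\cup F$. Each maximal subpath outside $K'$ lies in a component of $Q\setminus L$ for some piece $Q$, and hence in some $F_i$. The components of $K'$ at its two ends are therefore connected in $K'\cup F_i$. By the choice of $\Pi_i$, they are also connected in $K'\cup S_i\subseteq K\cup S$. So $S$ solves $\tau$.

*Enumeration.* The set $S$ is determined by the following choices:

- fewer than $1/\theta$ sets from the list of Lemma 3.4;
- $O(k)$ vertices, which specify $Z_0$, $Z_1$ and $L$;
- the number of components placed in $V_1$;
- the budgets $b_1,b_2\le3b/4$, and the sets $\Pi_1,\Pi_2$ of pairs in $K'$.

For all choices, $K'$ has at most $s+(\lambda/\varepsilon)^{O(1)}$ components. Each $\Pi_i$ needs at most that many pairs. The procedure tries all possibilities, discards those that do not yield a solution of $\tau$, and returns the lightest remaining set. □

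### 3.5. The approximation scheme

We still have to produce the table, although Divide needs a table in order to find links. The procedure in Fig. 1 resolves this by changing the weights gradually.

> **Procedure Solve$(\tau,w,b)$**, where $\tau=(X,D,K,\Pi)$.
>
> **Step 1.** If $b=0$, compute the largest $X$-closed set of zero-weight vertices. Return it if it solves $\tau$, and return failure otherwise.
>
> **Step 2.** Choose weights $0=w_0,w_1,\dots,w_m=w$, each obtained from the previous one by adding 1 at a single vertex. For each $p,q$ lying in one component of the largest $X$-closed set, store that component as $T_0(p,q)$.
>
> **Step 3.** For $i=1,\dots,m$ and each pair $(p,q)$, run Divide on $(X,\emptyset,\emptyset,\{(p,q)\})$ with weights $w_i$, budget $b$ and table $T_{i-1}$. If this gives a link of $w_i$-weight at most $2b$, store it as $T_i(p,q)$.
>
> **Step 4.** Run Divide on $\tau$ with weights $w$, budget $b$ and table $T_m$, and return its output.

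*Fig. 1. The recursive procedure for planar MINSUP.*

**Lemma 3.6.** Solve *satisfies $(*)$. On a subproblem of width at most 2, it runs in time $2^{(\lambda/\varepsilon)^{O(1)}}$.*

**Proof.** Any $X$-closed superset of a solution is a solution. So Step 1 is correct for $b=0$.

Let $b\ge1$. We show by induction on $i$ that every entry of $T_i$ has $w_i$-weight at most $2b$, and that $T_i$ has an entry for every pair with an $X$-link of $w_i$-weight at most $b$. This is clear for $i=0$.

Suppose that it holds for $i-1$. Under $w_i$, each entry of $T_{i-1}$ weighs at most $2b+1\le3b$. A link of $w_i$-weight at most $b$ also has $w_{i-1}$-weight at most $b$. Hence $T_{i-1}$ is a table for $(X,w_i,b)$. By Lemma 3.5, Step 3 finds a link of $w_i$-weight at most $\alpha(b)b\le2b$ for every required pair. This completes the induction. Lemma 3.5, applied in Step 4, now gives $(*)$.

Each recursive call has budget at most $3b/4$, so the recursion has depth at most $4\lambda$. The width grows by $(\lambda/\varepsilon)^{O(1)}$ per level, and so stays at most $(\lambda/\varepsilon)^{O(1)}$. Each call of Solve runs Divide at most $N^3+1$ times. The time bound follows from Lemma 3.5. □

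**Theorem 3.7.** *Planar MINSUP and planar MINHD have a QPTAS.*

**Proof.** By Lemma 2.1, it suffices to treat MINSUP. We may assume that the network is connected and that $\varepsilon\le1/2$. We test feasibility using the largest $D$-closed set. We test whether the optimum $OPT$ is zero as in Step 1.

Suppose that $OPT>0$, and let $n=|V|$. For each power of two $\omega\le2w(V)$, put
$$\bar w(v)=\min\{w(v),3\omega\},\qquad w'(v)=\Bigl\lfloor\frac{n\,\bar w(v)}{\varepsilon\omega}\Bigr\rfloor,\qquad N=\lceil3n^2/\varepsilon\rceil .$$
Run Solve on $(D,D,\emptyset,\emptyset)$ with weights $w'$ and every budget $b\le N$. Return the solution of least original weight.

Consider the run in which $OPT\le\omega<2\,OPT$ and $b$ is the $w'$-weight of an optimal solution. Its output $S$ satisfies
$$\bar w(S)\le\frac{\varepsilon\omega}{n}\bigl(w'(S)+n\bigr)\le(1+\varepsilon)OPT+\varepsilon\omega\le(1+3\varepsilon)OPT<3\omega .$$
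So no weight in $S$ was truncated, and $w(S)\le(1+3\varepsilon)OPT$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. □

**Corollary 3.8.** *There is a QPTAS for finding a minimum-weight satisfying assignment of a monotone circuit whose underlying graph is planar. The depth, fan-in and fan-out are unrestricted.*

**Proof.** Let the children of a gate be its inputs, and give the gates weight zero. Make the input variables childless AND vertices with their given weights. Add one demand whose only child is the output gate. Since the circuit is acyclic, setting the variables of a solution to true makes all its gates true. Conversely, the true vertices under a satisfying assignment form a solution. □

### 3.6. Other clause shapes and tightness

**Lemma 3.9.** *Weighted clause deletion on planar 2CNF formulas has a QPTAS.*

**Proof.** Suppose that we have an assignment of cost $B$. Complement variables so that it is the all-true assignment. The clauses that are not Horn have the form $(\overline x\vee\overline y)$. They are all unsatisfied, so their total weight $B'$ is at most $B$. Replace each such clause, of weight $a$, by the five Horn clauses
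$$(\overline x\vee x'),\quad(x'\vee y'),\quad(\overline y\vee y'),\quad(\overline{x'}),\quad(\overline{y'}),$$
each of weight $a$, where $x'$ and $y'$ are new variables. This preserves planarity. With the best values of $x'$ and $y'$, the five clauses cost $2a$ if $x$ and $y$ are both true, and $a$ otherwise. So the new optimum is $OPT+B'$.

Applying Theorem 3.7 with error $\delta=\varepsilon/4$ gives an assignment whose original cost is at most
$$(1+\delta)(OPT+B')-B'\le(1+\delta)OPT+\delta B .$$
Start from any assignment and repeat this step. After polynomially many rounds, the cost is at most $\frac{1+\delta}{1-\delta}OPT+\varepsilon/3$. Costs are integers, so this is at most $(1+\varepsilon)OPT$, also when $OPT=0$. □

A nonempty clause has *shape* $(p,q)$ if it has $p$ uncomplemented and $q$ complemented literals, with repetitions allowed. For a set $\Sigma$ of shapes, a *$\Sigma$-formula* is one whose clauses all have shapes in $\Sigma$.

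**Theorem 3.10.** *Weighted clause deletion on planar $\Sigma$-formulas has a QPTAS if one of the following five conditions holds for all $(p,q)\in\Sigma$:*
$$q\le1;\qquad p\le1;\qquad p+q\le2;\qquad p\ge1;\qquad q\ge1 .$$
*For every other $\Sigma$, it is NP-hard to decide whether the optimum is zero.*

**Proof.** The first two cases follow from Theorem 3.7, and the third from Lemma 3.9. In the last two cases, a constant assignment satisfies every clause.

Suppose that none of the conditions holds. Then $\Sigma$ has a shape with $p=0$ and a shape with $q=0$. By repeating a variable, we can express both kinds of unit clause. We can therefore shorten any permitted clause, by filling positions with new variables whose literals are forced to be false. This preserves planarity.

Since the first three conditions fail, we can express $(\overline x\vee\overline y)$, $(x\vee y)$, and a clause with three literals and some pattern of signs. The first two together express $x\ne y$. Placing this gadget on an edge of the incidence graph reverses the sign of one occurrence. Hence every planar formula with at most three literals per clause can be expressed by a planar $\Sigma$-formula. Satisfiability of such formulas is NP-hard [14]. □

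The planarity assumption in Theorem 3.7 cannot be relaxed to allow one crossing per edge.

**Proposition 3.11.** *MINHD reduces in polynomial time, with no loss in the performance guarantee, to instances whose incidence graph can be drawn with at most one crossing per edge.*

**Proof.** Replace an uncomplemented occurrence of $y$ in a clause $c$ by a new variable $y'$, and add the clause $(\overline{y'}\vee y)$ with the weight of $c$. For a complemented occurrence, use $\overline{y'}$ and add $(\overline y\vee y')$ instead. Setting $y'=y$ preserves the cost of any assignment. Conversely, if the original clause $c$ is unsatisfied, then so is one of its two replacements. This operation subdivides an edge of the incidence graph. Polynomially many subdivisions separate all the crossings of a straight-line drawing in general position. □

We leave open whether planar MINHD has a polynomial time approximation scheme. A constant performance guarantee in polynomial time would already be of interest.
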